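# Local AdaCheck: Communication-Efficient SGD at the Tuned Rate without Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local SGD with adaptive learning rates should save both communication and tuning, but its known guarantees are weaker than those of tuned methods. We first sharpen the non-convex convergence theorem for local AdaAlter. The restriction on the learning rate disappears, and the admissible synchronization period grows from about $T^{1/4}$ to about $T^{1/2}$. We then give a new lazy learning-rate rule that needs only finite variance. Without knowing the smoothness, noise, heterogeneity or initial gap, it attains the tuned rate up to an absolute constant and a lower-order term.

## 1 Introduction

In local SGD [1], each of $n$ workers computes $T$ stochastic gradients and synchronizes once every $H$ of them, so there are $R=T/H$ communication rounds. Xie, Koyejo, Gupta and Lin [2] combined this scheme with AdaGrad by refreshing the adaptive denominators only at synchronization. For their algorithm, local AdaAlter, they bounded the expected squared gradient norm by

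$$
\mathcal O\Big(\frac1{\eta\sqrt T}+\frac{\eta^2H^2\log T}{\sqrt T}+\frac{\eta\log T}{n\sqrt T}\Big),\tag{1}
$$

assuming $L$-smoothness, bounded stochastic gradients and a learning rate $\eta\le 1/L$.

A tuned method can do much better. Let $\Delta$ be the initial gap, $\sigma^2$ the variance, and $\delta\le 2L$ the second-order heterogeneity. The benchmark is

$$
\Psi(\Delta)=\frac{\delta\Delta}{R}+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\min\Big\{\frac{L\Delta}{R},\sqrt{\frac{L\Delta\sigma^2}{T}}\Big\}.\tag{2}
$$

We show that this rate can be reached without knowing any of the four parameters. Our contributions are these:

- For local AdaAlter itself, we strengthen (1). The new bound holds for every $\eta>0$ and gives convergence for $H=o(\sqrt T/\log T)$. With fixed hyperparameters, this range is sharp up to the logarithm.
- We propose *local AdaCheck* and prove the bound $\mathcal O(\Psi(\Delta)+\sigma^2\log^2T/(nT))$, with an absolute constant. In the setting of (1), this is $\mathcal O(H/T+1/\sqrt{nT})$.
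- To our knowledge, this is the first untuned method for stochastic non-convex problems whose local steps provably improve on the $1/R$ term of minibatch SGD. Even for $n=H=1$, it removes the logarithmic factor from the leading terms of the best parameter-free bounds.

## 2 Related work

**Adaptive local methods.** The analyses of FedAdaGrad [3], local Adam [4] and LoDAdaC [5] use problem-dependent learning rates. The closest untuned methods are AdaFed [6] and NBCLT [7]. AdaFed attains $\tilde{\mathcal O}(1/R+\sigma/\sqrt{nT})$ under sub-Gaussian noise. Its authors show that it can fail under finite variance, and ask whether a modified rule can remove the logarithms. NBCLT allows finite variance and bounds the unsquared gradient norm by $\mathcal O(R^{-1/2}+(nT)^{-1/4})$ when $nH\le R$. Its second term remains even if $\sigma=0$. Neither guarantee improves when $\delta$ is small. Adaptation to $\delta$ is known for convex problems [8].

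**Parameter-free SGD.** On one machine, grid search matches tuned SGD up to logarithmic factors [9, 10, 11]. The most recent of these methods, GRASP [11], has a leading term of order $\sqrt{L\Delta\sigma^2\log T/T}$, with high probability under bounded noise. Jiang et al. [12] obtain the optimal exponents without logarithms, and leave a better dependence on the parameters open.

**The benchmark.** The rate (2) is not new. Up to constants, it is the better of the rates of minibatch SGD and of tuned drift-corrected local SGD [13, 14, 15, 16]. Known lower bounds for zero-respecting algorithms match its first two terms [14], its third term [17], and, up to a logarithmic factor, its last term [18]. Our proofs do not use these results.

**Borrowed ideas.** Our drift correction is that of SCAFFOLD [13], with one worker taking the local steps as in [14, 16]. Taking the better of a minibatch run and a single-machine run comes from [18]. Validating candidates with fresh gradients comes from [19]. Estimating a function difference by gradients at random points of a segment is used in [20]. Our accept/reject loop resembles stochastic trust-region methods [21], which require function estimates of prescribed accuracy. Growing a lower estimate of an unknown scale follows D-Adaptation [22]. Separating large from small learning rates, as we do for Theorem 1, follows [23].

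## 3 Problem formulation

The goal is to find a near-critical point of $F=\frac1n\sum_{i\in[n]}F_i$ on $\mathbb R^d$, starting from $x_0$. Worker $i$ can draw independent samples $z\sim\mathcal D_i$ and compute $\nabla f(x;z)$, whose mean is $\nabla F_i(x)$. The distributions may differ arbitrarily, and function values are not available. In one round, each worker computes at most $H$ stochastic gradients and then exchanges $\mathcal O(1)$ vectors with the server.

| Notation | Description |
|---|---|
| $R$, $H$, $T=RH$ | Rounds, gradients per worker per round, gradients per worker |
| $\Delta$ | $F(x_0)-\inf F$ |
| $\delta$ | Lipschitz constant of $\nabla F_1-\nabla F$ |
| $\circ$ | Coordinate-wise product |
| $\log_+a$ | $\max\{0,\log a\}$ |
| $C$ | An absolute constant, which may change between lines |

## 4 Methodology

### 4.1 Preliminary

We recall the algorithm of [2], with square roots and division taken coordinate-wise.

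> **Algorithm 1: Local AdaAlter.** Input: $\eta,\epsilon,b_0>0$. Set $x_{i,0}=x_0$. For $t=1,\dots,T$:
>
> 1. Let $t'=((t-1)\bmod H)+1$. Worker $i$ computes $G_{i,t}=\nabla f(x_{i,t-1};z_{i,t})$.
> 2. Set $x_{i,t}=x_{i,t-1}-\gamma_t\circ G_{i,t}$, where $\gamma_t=\eta\big/\sqrt{B^2_{t-t'}+t'\epsilon^2\mathbf 1}$ and $B_0^2=b_0^2\mathbf 1$.
> 3. If $t'=H$, average the $x_{i,t}$ and form $B_t^2=b_0^2\mathbf 1+\frac1n\sum_{i}\sum_{s\le t}G_{i,s}\circ G_{i,s}$.

The placeholder $t'\epsilon^2$ stands in for squared gradients that have not yet been communicated.

### 4.2 Local AdaCheck

Our rule keeps only the placeholder. A run of $K$ steps uses the scalar learning rate

$$\gamma=\frac{\eta}{K\epsilon^2},$$

and both $\eta$ and $\epsilon$ are learned at synchronization. If the gradients along a stable run are much larger than $\epsilon$, then $F$ should fall by more than $\eta$. So a long enough run should find a small gradient or a large decrease, and we check for both.

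**Runs.** Given a point $x$ and a length $\ell>0$, we make two runs $y_0=x,y_1,\dots,y_K$.

- The *synchronous run* has $K=\lceil\ell\rceil$. Each SGD step averages $H$ stochastic gradients from every worker.
- The *local run* has $\lceil\ell\rceil$ periods of $H$ steps, so $K=\lceil\ell\rceil H$. At the start of a period, each worker $i$ averages $H$ stochastic gradients at the current point to get $q_i$. The server forms $c=\frac1n\sum_iq_i-q_1$. Worker 1 then takes $H$ steps $y_t=y_{t-1}-\gamma(\nabla f(y_{t-1};z_{1,t})+c)$.

Each run returns two points. The point $v$ is uniform among $y_0,\dots,y_{K-1}$. The point $y$ is the first point of the polygonal path $y_0y_1\cdots y_K$ at distance $8\eta/\epsilon$ from $x$, or $y_K$ if there is none.

**Checks.** A check uses $m$ fresh samples on every worker. The gradient check $\mathrm{Grad}(v)$ averages $nm$ stochastic gradients at $v$. The decrease check is

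$$
\mathrm{Dec}(x,y)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\big\langle\nabla f(x+\alpha_{ij}(y-x);z_{ij}),\,x-y\big\rangle,
$$

where the $\alpha_{ij}$ are independent and uniform on $[\frac{j-1}m,\frac jm]$.

> **Algorithm 2: Local AdaCheck.** Input: $\eta_0>0$ and an integer $1\le J\le R/12$.
>
> Set $m=H\lfloor R/(10J)\rfloor$, $x=w=x_0$, $\eta=\eta_0$, $\epsilon=\|\mathrm{Grad}(x_0)\|/25$ and $\ell=1/H$.
>
> For trial $k=1,\dots,J$, with $\ell_k$ denoting the current $\ell$:
>
> 1. If $\epsilon=0$ or $\ell_1+\dots+\ell_k>R/12$, leave the loop.
> 2. Make both runs from $x$. For each, compute $\mathrm{Grad}(v)$ and $\mathrm{Dec}(x,y)$.
> 3. If some run has $\|\mathrm{Grad}(v)\|\le17\epsilon$, set $w\leftarrow v$, $\epsilon^2\leftarrow\epsilon^2/2$, $\ell\leftarrow\ell/2$.
> 4. Otherwise, if some run has $\mathrm{Dec}(x,y)\ge2\eta$, set $x\leftarrow y$, $\eta\leftarrow2\eta$, $\ell\leftarrow\ell/2$.
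> 5. Otherwise, set $\ell\leftarrow2\ell$.
>
> Return $w$.

The runs take $3\sum_k\lceil\ell_k\rceil\le3(R/12+J)\le R/2$ rounds. The checks take at most $(4J+1)m/H\le R/2$ rounds. The algorithm therefore stays within the budget.

**Why no logarithmic factor is lost.** Steps 3 and 4 both double $\eta/\epsilon^2$, and the main part of the required run length is proportional to this ratio. The main costs thus form a geometric series. The checks do share their budget $\mathcal O(J)$ ways, but this affects only lower-order terms.

## 5 Theoretical analysis

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz, and $\Delta<\infty$.

This is the form of smoothness used in the proof in [2]. It implies $\delta\le2L$, so introducing $\delta$ adds no assumption.

**Assumption 2** (Bounded gradients). $\|\nabla f(x;z)\|_\infty\le\rho$ for all $x$ and $z$.

**Assumption 3** (Bounded variance). $\mathbb E_{z\sim\mathcal D_i}\|\nabla f(x;z)-\nabla F_i(x)\|^2\le\sigma^2$ for all $x$ and $i$.

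Assumption 2 implies Assumption 3 with $\sigma^2=d\rho^2$. All proofs are in Appendix A. We begin with the unchanged algorithm, and write $\bar x_t=\frac1n\sum_ix_{i,t}$.

**Theorem 1** (Convergence of local AdaAlter). *Take any $\eta,\epsilon,b_0>0$, and put*

$$
p=\min\{1,\epsilon/\rho\},\quad D=\sqrt{b_0^2+T\epsilon^2/p^2},\quad \Lambda=\log(1+T\rho^2/b_0^2),
$$
$$
\chi=\eta LH\sqrt\Lambda/b_0,\quad \kappa=\min\{1,\chi\}+3\sqrt{\log_+\chi}.
$$

*Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le\frac{2D}{T}\Big[\frac{2\Delta}\eta+\frac{d\eta L}{p^2}\Big(\frac\Lambda n+\kappa H\sqrt\Lambda\Big)\Big]+\frac{2d\eta^2L^2H^2\Lambda}{p^2T}.
$$

Since $\kappa\le4\chi$, this implies (1). With the problem and the hyperparameters fixed, it replaces the term $H^2\log T/\sqrt T$ by

$$
\frac{H\sqrt{\log T\,\log(H\log T)}}{\sqrt T}+\frac{H^2\log T}T .
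$$

Convergence now holds for $H=o(\sqrt T/\log T)$, whereas (1) needs $H=o(T^{1/4}/\sqrt{\log T})$. Since $D=\Theta(\sqrt T)$, the next result shows that the exponent $1/2$ cannot be raised.

**Proposition 2** (Limit of local AdaAlter). *For all $L,\rho>0$, there is a problem with $d=1$, $n=2$ and exact gradients that satisfies Assumptions 1 and 2 and has the following property. Whenever $\eta L\le b_0$ and $H\ge8D/(\eta L)$, Algorithm 1 has $\frac1T\sum_t|F'(\bar x_{t-1})|^2\ge\rho^2/48$.*

Our main result passes this limit and does not need bounded gradients.

**Theorem 3** (Convergence of local AdaCheck). *Let $\bar\Delta=\Delta+\eta_0$, and suppose*

$$J\ge3\log_2T+2\log_2(\bar\Delta/\eta_0).\tag{3}$$

*Under Assumptions 1 and 3, Algorithm 2 satisfies*

$$
\mathbb E\|\nabla F(w)\|^2\le C\Big[\Psi(\bar\Delta)+\frac{J^2\sigma^2}{nT}+\frac{J^2L\bar\Delta}{T^{3/2}}\Big].
$$

*If (3) fails, the bound holds with $\|\nabla F(x_0)\|^2$ added inside the bracket.*

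**Corollary 4** (No tuning). *Take $\eta_0=1/T$ and $J=\lceil8\log_2T\rceil$, and suppose $R\ge12J$. Under Assumptions 1 and 3, whenever $T\ge\max\{\Delta,1/\Delta\}$,*

$$
\mathbb E\|\nabla F(w)\|^2\le C\Big[\frac{\delta\Delta}{R}+\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\min\Big\{\frac{L\Delta}{R},\sqrt{\frac{L\Delta\sigma^2}{T}}\Big\}+\frac{\sigma^2\log^2T}{nT}\Big].
$$

The last term is at most the third once $nT/\log^4T\ge\sigma^2/(L\Delta)$. From then on, not knowing $L,\sigma,\delta,\Delta$ costs only an absolute constant.

## 6 Discussion

For arbitrary heterogeneity, the leading terms of Corollary 4 are at most of order $L\Delta/R+\sqrt{L\Delta\sigma^2/(nT)}$. Compared with AdaFed, the logarithmic factors and the light-tail assumption are gone, and the dependence on $L$, $\Delta$ and $\sigma$ is the tuned one. This answers the question of [6] for smooth non-convex problems with a known budget.

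When the workers are similar, the gain is polynomial. For $\delta=0$ the bound is $\mathcal O(1/\sqrt{HR})$, which beats $1/R$ when $H\gg R$. If also $\sigma=0$, it is $\mathcal O(1/(HR))$.

The result has limitations. Algorithm 2 needs its budget in advance, and that budget must be at least of order $\log T$ rounds. Its learning rate is scalar rather than coordinate-wise. Its guarantee concerns the returned point, whereas (1) concerns a uniformly random iterate. The constants are large and unoptimized, and we report no experiments.

## 7 Conclusion

Local AdaAlter converges for every learning rate and tolerates synchronization periods up to about $\sqrt T$. Learning the numerator and the placeholder from gradient checks goes further: it gives the tuned rate under finite variance, including the benefit of local steps.

# Appendix

## A Proofs

**Lemma 5** (Dubins and Savage [24]). *Let $(M_k)$ be a real square-integrable martingale with $M_0=0$, and let $V_k$ be the sum of the conditional variances of its first $k$ increments. For $a,b>0$,*

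$$\Pr(\exists k:\ M_k\ge a+bV_k)\le\frac1{1+ab}.$$

### A.1 Proof of Theorem 1

The vector $\gamma_t$ is common to all workers and is determined before step $t$. Put

$$a_{t,j}=\frac1n\sum_i(G_{i,t})_j^2,\qquad c_{t,j}=b_0^2+p^2\sum_{s\le t}a_{s,j},\qquad \mu=\frac{d\eta^2}{p^2}.$$

Since $p\le1$ and $p^2a_{t,j}\le\epsilon^2$, we have $\eta/D\le\gamma_{t,j}\le\eta/\sqrt{c_{t,j}}$. Hence

$$\gamma_{t,j}^2a_{t,j}\le\frac{\eta^2}{p^2}\cdot\frac{c_{t,j}-c_{t-1,j}}{c_{t,j}}\le\frac{\eta^2}{p^2}\log\frac{c_{t,j}}{c_{t-1,j}}.$$

For any $\theta>0$, the inequality $\gamma_{t,j}>\theta$ forces $c_{t,j}<\eta^2/\theta^2$. Telescoping gives

$$
\sum_{t,j}\gamma_{t,j}^2a_{t,j}\le\mu\Lambda,\qquad\sum_{t,j:\ \gamma_{t,j}>\theta}\gamma_{t,j}^2a_{t,j}\le2\mu\log_+\frac\eta{\theta b_0}.\tag{4}
$$

Let $h_t=\frac1n\sum_i\nabla F_i(x_{i,t-1})$ and $e_t=h_t-\nabla F(\bar x_{t-1})$. The mean minimizes the average squared distance, so

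$$
\|e_t\|^2\le\frac{L^2}n\sum_i\|x_{i,t-1}-\bar x_{t-t'}\|^2\le L^2(t'-1)\sum_{s=t-t'+1}^{t-1}\sum_j\gamma_{s,j}^2a_{s,j}.
$$

Using $\sum_{t'=1}^H(t'-1)\le(H-1)^2$ and (4), we get

$$\sum_t\|e_t\|^2\le L^2(H-1)^2\mu\Lambda.\tag{5}$$

Define $U=\mathbb E\sum_{t,j}\gamma_{t,j}h_{t,j}^2$ and $Q=\mathbb E\sum_{t,j}\gamma_{t,j}^2h_{t,j}^2$. By Jensen's inequality, $h_{t,j}^2$ is at most the conditional mean of $a_{t,j}$. So (4) yields

$$Q\le\mu\Lambda,\qquad Q\le\theta U+2\mu\log_+\frac\eta{\theta b_0}.\tag{6}$$

Smoothness and independence across workers give

$$
\mathbb E[F(\bar x_t)-F(\bar x_{t-1})]\le\mathbb E\Big[-\langle h_t-e_t,\gamma_t\circ h_t\rangle+\frac L2\|\gamma_t\circ h_t\|^2+\frac L{2n}\sum_j\gamma_{t,j}^2a_{t,j}\Big].
$$

Sum over $t$, and apply Cauchy–Schwarz with (5) and the first part of (6):

$$
U\le\Delta+L(H-1)\sqrt{\mu\Lambda Q}+\frac{LQ}2+\frac{L\mu\Lambda}{2n}\le\Delta+LH\sqrt{\mu\Lambda Q}+\frac{L\mu\Lambda}{2n}.
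$$

Choose $\theta=\min\{1,\chi\}/(LH\sqrt\Lambda)$, so that $\eta/(\theta b_0)=\max\{1,\chi\}$. The second part of (6) and Young's inequality give

$$
LH\sqrt{\mu\Lambda Q}\le\frac U2+\frac{L^2H^2\mu\Lambda\theta}2+LH\mu\sqrt{2\Lambda\log_+\chi}\le\frac U2+\frac\kappa2LH\mu\sqrt\Lambda .
$$

Therefore $U\le2\Delta+L\mu(\Lambda/n+\kappa H\sqrt\Lambda)$. Finally, $\gamma_{t,j}\ge\eta/D$ and (5) give

$$\sum_t\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le2\sum_t\mathbb E\big[\|h_t\|^2+\|e_t\|^2\big]\le\frac{2DU}\eta+2L^2H^2\mu\Lambda.$$

Dividing by $T$ proves the theorem. ∎

### A.2 Proof of Proposition 2

Take $x_0=0$, $F_1'(x)=-\rho/2$ and $F_2'(x)=\max\{-\rho,\min\{\rho,Lx\}\}$. Then $F$ is minimized at $\rho/(2L)$, and $F'=\rho/4$ on $[\rho/L,\infty)$.

All learning rates lie in $[\eta/D,1/L]$. Worker 1 always moves to the right, and worker 2 maps nonnegative points to nonnegative points. So all iterates are nonnegative.

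After $k<H$ steps of a period, worker 1 is at a point that is at least $k\eta\rho/(2D)$. The average is then at least $k\eta\rho/(4D)$, which is at least $\rho/L$ when $k\ge H/2$. The hypotheses imply $H\ge8$, so this covers $\lfloor H/2\rfloor\ge H/3$ iterates of every period. Each contributes $\rho^2/16$. ∎

### A.3 One run

Call a run *productive* if $\|\nabla F(v)\|\le16\epsilon$ or $F(x)-F(y)\ge3\eta$. In Sections A.3 and A.4 we condition on the history before the trial.

**Lemma 6.** *Let $\gamma=\eta/(K\epsilon^2)\le1/(2L)$. Consider a square-integrable adapted process*

$$y_t=y_{t-1}-\gamma(g_t+\beta_t+\xi_t),\qquad y_0=x,\qquad g_t=\nabla F(y_{t-1}),$$

*where the $\xi_t$ are martingale differences with conditional second moments at most $s^2$. Suppose a random variable $W\ge0$ satisfies*

$$\sum_{t\le k}\|\beta_t\|^2\le\frac14\sum_{t\le k}\|g_t\|^2+W\qquad\text{for all }k\le K.\tag{7}$$

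*Then the run fails to be productive with probability at most*

$$\frac1{16}+\frac1{\epsilon^2}\Big(\frac{\mathbb EW+33s^2}K+4L\gamma s^2\Big).$$

*Proof.* Put $A_k=\gamma\sum_{t\le k}\|g_t\|^2$ and $M_k=-\gamma\sum_{t\le k}\langle g_t,\xi_t\rangle$. Consider four events.

1. $\gamma W\le\eta$. By Markov's inequality, this fails with probability at most $\mathbb EW/(K\epsilon^2)$.
2. $L\gamma^2\sum_{t\le K}\|\xi_t\|^2\le\eta/4$. Likewise, this fails with probability at most $4L\gamma s^2/\epsilon^2$.
3. $M_k\le A_k/8+\eta/4$ for all $k$. Here $V_k\le\gamma s^2A_k$. Lemma 5 with $a=\eta/4$ and $b=1/(8\gamma s^2)$ bounds the failure probability by $32s^2/(K\epsilon^2)$. The case $s=0$ is trivial.
4. $\gamma\|\sum_{t\le k}\xi_t\|\le\eta/\epsilon$ for all $k$. By Doob's inequality, this fails with probability at most $s^2/(K\epsilon^2)$.

Assume that all four hold. Define

$$\Phi_k=\sum_{t\le k}\Big(\langle g_t,y_t-y_{t-1}\rangle+\frac L2\|y_t-y_{t-1}\|^2\Big),$$

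so that $F(y_k)-F(x)\le\Phi_k$. The $t$-th summand is at most

$$
-\frac\gamma2\|g_t\|^2+\frac\gamma2\|\beta_t\|^2-\Big(\frac\gamma2-L\gamma^2\Big)\|g_t+\beta_t\|^2-\gamma\langle g_t,\xi_t\rangle+L\gamma^2\|\xi_t\|^2 .
$$

The third term is nonpositive. By (7) and events 1–3,

$$\Phi_k\le-\frac{A_k}2+\Big(\frac{A_k}8+\frac\eta2\Big)+\Big(\frac{A_k}8+\frac\eta4\Big)+\frac\eta4=\eta-\frac{A_k}4.\tag{8}$$

Next apply $\epsilon r\le r^2/5+5\epsilon^2/4$ to $r=\|g_t\|$ and $r=\|\beta_t\|$. With (7) and events 1 and 4, this gives

$$
\epsilon\|y_k-x\|\le\frac15\Big(\frac54A_k+\eta\Big)+\frac52\eta+\eta\le\frac{A_k}4+4\eta .
$$

Thus $\Phi_k+\epsilon\|y_k-x\|\le5\eta$ for $0\le k\le K$.

For $\tilde y=(1-\alpha)y_{k-1}+\alpha y_k$ with $\alpha\in[0,1]$, smoothness and $\alpha^2\le\alpha$ give $F(\tilde y)-F(x)\le(1-\alpha)\Phi_{k-1}+\alpha\Phi_k$. By convexity of the norm, every point of the path satisfies

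$$F(\tilde y)-F(x)\le5\eta-\epsilon\|\tilde y-x\|.$$

If the path reaches distance $8\eta/\epsilon$, the run is therefore productive. Otherwise $y=y_K$, and by (8) the run is productive if $A_K\ge16\eta$. In the remaining case, $\frac1K\sum_t\|g_t\|^2<16\epsilon^2$. Given the path, Markov's inequality then shows that $\|\nabla F(v)\|>16\epsilon$ has probability at most $1/16$. ∎

### A.4 One trial

Define the nonincreasing function

$$\lambda(u)=\delta+\frac LH+L\min\Big\{1,\frac{\sigma^2}{Hu}\Big\}+\frac{L\sigma^2}{nHu}.$$

**Lemma 7.** *Let $\Gamma=\eta/\epsilon^2$ and $\nu=\sigma^2/(H\epsilon^2)$. If $\ell\ge2560\,(\Gamma\lambda(\epsilon^2)+\nu/n)$, then with probability at least $7/8$ one of the two runs is productive.*

*Proof.* **Case $\nu>1/1280$.** We use the synchronous run. Here $K\ge\ell\ge2L\Gamma$, so $\gamma=\Gamma/K\le1/(2L)$. Lemma 6 applies with $\beta_t=0$, $W=0$ and $s^2=\sigma^2/(nH)$. Since $K\ge2560(L\Gamma+1)\nu/n$, the failure probability is at most

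$$\frac1{16}+\frac{(33+4L\Gamma)\nu}{nK}\le\frac18.$$

**Case $\nu\le1/1280$.** We use the local run. Here $\gamma\le\Gamma/(\ell H)$, so $\gamma L\le1/2$ and $\gamma H\delta\le1/4$. Let $\xi_t$ be the noise of worker 1 at step $t$, so that $s=\sigma$.

Let $a$ be the starting point of the period containing step $t$, and let $P_t$ be the set of earlier steps in that period. Put $\zeta_t=c-(\nabla F-\nabla F_1)(a)$. Independence gives

$$\mathbb E\|\zeta_t\|^2\le\Big[\Big(1-\frac1n\Big)^2+\frac{n-1}{n^2}\Big]\frac{\sigma^2}H\le\frac{\sigma^2}H.$$

The bias is $\beta_t=(\nabla F_1-\nabla F)(y_{t-1})-(\nabla F_1-\nabla F)(a)+\zeta_t$. Hence

$$
\|\beta_t\|\le\delta\gamma\sum_{r\in P_t}(\|g_r\|+\|\beta_r\|)+\omega_t,\qquad\omega_t=\delta\gamma\Big\|\sum_{r\in P_t}\xi_r\Big\|+\|\zeta_t\|.
$$

Write $|g|_k=(\sum_{t\le k}\|g_t\|^2)^{1/2}$, and similarly for $\beta$ and $\omega$. Each $P_t$ lies among the $H$ steps before $t$, so Minkowski's inequality gives

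$$|\beta|_k\le\tfrac14(|g|_k+|\beta|_k)+|\omega|_K.$$

Thus $|\beta|_k\le\frac13|g|_k+\frac43|\omega|_K$, and (7) holds with $W=4|\omega|_K^2$. Moreover,

$$\mathbb E\omega_t^2\le\Big(\delta\gamma\sigma\sqrt H+\frac\sigma{\sqrt H}\Big)^2\le\frac{25\sigma^2}{16H},$$

so $\mathbb EW\le7K\sigma^2/H$. Since $K\ge H$ and $\ell\ge2560L\Gamma\nu$, Lemma 6 bounds the failure probability by $\frac1{16}+40\nu+4L\Gamma\nu/\ell\le\frac18$. ∎

### A.5 The checks

For any check, let $N$ be the norm of the average of its $nm$ gradient noises. Conditionally on the past, $\mathbb EN^2\le\sigma^2/(nm)$. A gradient check has error exactly $N$.

For a decrease check, let $\varphi_i(\alpha)=\langle\nabla F_i(x+\alpha(y-x)),x-y\rangle$. The average of the $\varphi_i(\alpha_{ij})$ has mean $F(x)-F(y)$. Its terms are independent, and each ranges over an interval of length at most $L\|y-x\|^2/m$. Consequently

$$|\mathrm{Dec}(x,y)-(F(x)-F(y))|\le N\|y-x\|+\Theta L\|y-x\|^2\tag{9}$$

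for a variable $\Theta\ge0$ with conditional second moment at most $m^{-3}$. Set $\Theta=0$ for gradient checks.

Call $256N^2+128L\bar\Delta\Theta$ the *error level* of a check, and let $Z$ be the largest error level that occurs. There are at most $4J+1$ checks, at most $2J$ of them are decrease checks, and $m\ge T/(20J)$. Bounding maxima of squares by sums of squares gives

$$
\mathbb EZ\le\frac{256(4J+1)\sigma^2}{nm}+128L\bar\Delta\sqrt{\frac{2J}{m^3}}\le CJ^2\Big(\frac{\sigma^2}{nT}+\frac{L\bar\Delta}{T^{3/2}}\Big).\tag{10}
$$

### A.6 Proof of Theorem 3

Let $\epsilon_{\rm end}$ be the final value of $\epsilon$. Since $17\sqrt2\le25$, the checked gradient of $w$ always has norm at most $25\epsilon$. Hence

$$\|\nabla F(w)\|\le25\epsilon_{\rm end}+\sqrt Z/16.\tag{11}$$

As $\epsilon$ never increases, $25\epsilon_{\rm end}\le\|\nabla F(x_0)\|+\sqrt Z/16$. With (10) and (11), this proves the last sentence of the theorem. From now on, assume (3).

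Put $u_*=\Psi(\bar\Delta)+J\sigma^2/(nT)$ and fix $u\ge u_*$. Then $u\ge L\bar\Delta/T$, and

$$
\frac1R\Big(\bar\Delta\lambda(u)+\frac{J\sigma^2}{nH}\Big)=\frac{\delta\bar\Delta}R+\frac{L\bar\Delta}T+\frac{L\bar\Delta\sigma^2}{nTu}+\min\Big\{\frac{L\bar\Delta}R,\frac{L\bar\Delta\sigma^2}{Tu}\Big\}+\frac{J\sigma^2}{nT}\le u_*.\tag{12}
$$

The inequality holds term by term. For the fourth term, either the minimum in $\Psi(\bar\Delta)$ equals $L\bar\Delta/R$, or $u\ge\sqrt{L\bar\Delta\sigma^2/T}$.

We will bound $\Pr(Z\le u<\epsilon_{\rm end}^2)$. Write $\eta_k,\epsilon_k,\ell_k$ for the values after $k-1$ trials, and put $\Gamma_k=\eta_k/\epsilon_k^2$. We use the following terms.

- A check is *accurate* if its error level is at most $u$.
- Trial $k\le J+1$ is *regular* if trials $1,\dots,k-1$ were executed, all checks before trial $k$ were accurate, and $\epsilon_k^2>u$. Trial $k$ itself need not be executed.
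- A trial *succeeds* if it ends in step 3 or 4. The *stage* of a trial is the number of earlier successes.

Regularity is determined by the history before the trial, and the regular trials form an initial segment. Let $S$ be the sum of their lengths $\ell_k$.

**Step 1: regular trials have $\eta_k\le\bar\Delta$.** We show by induction that $F(x_0)-F(x)\ge\eta_k-\eta_0$ at the start of each regular trial. This holds for $k=1$, and it implies $\eta_k\le\bar\Delta$.

Suppose it holds at a regular trial $k$. An accurate check in that trial has $N\le\epsilon_k/16$ and $L\eta_k\Theta\le\epsilon_k^2/128$. Since $\|y-x\|\le8\eta_k/\epsilon_k$, (9) shows that an accurate decrease check errs by at most $\eta_k$. So if trial $k+1$ is regular and step 4 was taken, $F(x)$ fell by at least $\eta_k=\eta_{k+1}-\eta_k$. The other steps change neither $x$ nor $\eta$. This completes the induction.

The same error bounds show that a regular trial with a productive run and accurate checks succeeds.

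**Step 2: if $Z\le u<\epsilon_{\rm end}^2$, then $S>R/12$.** Whenever trial 1 is regular, $25\epsilon_1\le\sqrt{2L\Delta}+\epsilon_1/16$, and so

$$u<\epsilon_1^2\le L\Delta.\tag{13}$$

A regular trial of stage $i$ has $\Gamma_k=2^i\Gamma_1\le\bar\Delta/u$ by Step 1. With (13) and $u\ge L\bar\Delta/T$, this gives

$$i\le I:=\Big\lfloor\log_2\frac{\bar\Delta}{u\Gamma_1}\Big\rfloor\le\log_2\frac{T\bar\Delta}{\eta_0}.$$

By (3), $J\ge2I+\log_2T$. In particular, $I+1\le J$.

Now suppose $Z\le u<\epsilon_{\rm end}^2$. Then the first unexecuted trial $k$ is regular. If $k\le J$, the stopping rule gives $S>R/12$. If $k=J+1$ and its stage is $i$, then $S\ge\ell_k=2^{J-2i}/H\ge T/H=R$.

**Step 3: the second moment of $S$.** Condition on the initial check. We may assume that trial 1 is regular, since otherwise $S=0$. Then $\Gamma_1$ and $I$ are fixed. Write $\|\cdot\|_{L^2}$ for the conditional $L^2$ norm, and put

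$$\ell_i^*=2560\Big(2^i\Gamma_1\lambda(u)+\frac{\sigma^2}{nHu}\Big).$$

Consider a regular trial $k$ of stage $i$ with $\ell_k\ge\ell_i^*$. Lemma 7 applies to it because $\epsilon_k^2>u$. By the last sentence of Step 1,

$$\Pr(\text{trial }k+1\text{ is regular and of stage }i\mid\text{history before trial }k)\le\tfrac18.\tag{14}$$

Let $\tau_i$ be the largest length of a regular trial of stage $i$, or $0$ if there is none. Set $\tau_{-1}=2/H$. The regular lengths in stage $i$ start at $\tau_{i-1}/2$ and double, so $S\le2\sum_{i=0}^I\tau_i$.

If stage $i$ has no regular trial of length at least $\ell_i^*$, then $\tau_i<\ell_i^*$. Otherwise, let $k$ be the first such trial, which is a stopping time. Then $\ell_k\le\tau_{i-1}/2+2\ell_i^*$ and $\tau_i=2^X\ell_k$ for an integer $X\ge0$. Conditionally on the history before trial $k$, (14) gives $\Pr(X\ge j)\le8^{-j}$, and therefore

$$\mathbb E\,4^X\le1+\sum_{j\ge1}3\cdot4^{j-1}8^{-j}=\frac74\le\Big(\frac43\Big)^2.$$

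Combining the two cases,

$$\|\tau_i\|_{L^2}\le\frac43\Big\|\frac{\tau_{i-1}}2+2\ell_i^*\Big\|_{L^2}\le\frac23\|\tau_{i-1}\|_{L^2}+\frac83\ell_i^*.$$

Summing over $0\le i\le I$ gives $\sum_i\|\tau_i\|_{L^2}\le4/H+8\sum_i\ell_i^*$.

We have $\sum_{i\le I}2^i\Gamma_1\le2\bar\Delta/u$ and $I+1\le J$. By (13), also $1/H\le\bar\Delta\lambda(u)/u$. Using (12), we conclude that

$$\|S\|_{L^2}\le\frac Cu\Big(\bar\Delta\lambda(u)+\frac{J\sigma^2}{nH}\Big)\le\frac{CRu_*}u.$$

This bound does not depend on the initial check, so it also holds unconditionally.

**Step 4: integration.** By Step 2, Step 3 and Markov's inequality, for every $u\ge u_*$,

$$\Pr(\epsilon_{\rm end}^2>u)\le\Pr(Z>u)+\Pr(S>R/12)\le\Pr(Z>u)+C\frac{u_*^2}{u^2}.$$

Integrating over $u$ gives $\mathbb E\epsilon_{\rm end}^2\le Cu_*+\mathbb EZ$. Together with (10) and (11), this proves the theorem. ∎

### A.7 Proof of Corollary 4

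Since $1/T\le\Delta\le T$, we have $\bar\Delta\le2\Delta$ and $\bar\Delta/\eta_0\le1+T^2$. As $T\ge12$, we have $2\log_2(1+T^2)\le5\log_2T$, so (3) holds. Also $\Psi(\bar\Delta)\le2\Psi(\Delta)$. Finally, $J^2\le C\sqrt T$, so the term $J^2L\bar\Delta/T^{3/2}$ is at most $CL\Delta/T$. ∎
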